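\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dTV}{d_{\textnormal{TV}}}
\newcommand{\DS}{DOPE^{\textnormal{sym}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{Discrete orthogonal polynomial ensembles at a wall: a one-parameter law and its optimal error bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the discrete particle ensembles with a wall that Schwerdtfeger studied in connection with tilings of the half-hexagon. Suppose that two of them have the same nodes and weights in $(0,M]$. All other nodes and weights, and both particle numbers, are arbitrary. For $a\le M/2$ we prove that the total variation distance between the two configurations in $(0,a]$ is at most the difference of their mean sizes plus $Ca^2\sum_{y>M}y^{-2}$, where the sum runs over the nodes and $C$ is absolute. An example shows that this error has the optimal order whenever $(0,a]$ contains two nodes at a distance of order $a$. On an infinite node set with $\sum y^{-2}<\infty$, the local limits belonging to any given positive weight are determined by the occupation probability of the first node. If the series diverges, this fails for all rapidly decreasing weights. Finally, for half-integer nodes and weights $e^{-NV(y/N)}$ with $V(x)=V(0)+O(x^\alpha)$, the worst-case local distance to the odd sine kernels is of order $N^{1-\alpha}$ for $1<\alpha<2$ and of order $N^{-1}\log N$ for $\alpha=2$.
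\end{abstract}

\section{Introduction}

Let $Y\subset(0,\infty)$ be a finite set of nodes, $w$ a positive weight on $Y$ and $0\le k\le|Y|$. The ensemble $\DS(Y,w,k)$ is the random subset $\{x_1<\ldots<x_k\}$ of $Y$ with distribution
\begin{equation}\label{dopesym}
\frac1Z\prod_{i=1}^k x_i^2w(x_i)\prod_{1\le i<j\le k}\left(x_j^2-x_i^2\right)^2 .
\end{equation}
It describes repelling particles next to a wall at $0$. A vertical section of a random tiling of the half-hexagon has a law of this form \cite{ForNor09}. Schwerdtfeger \cite{Sch11} showed that, for $N$ nodes, the correlations at the wall are given up to an error $O(1/N)$ by the \emph{odd sine kernel}. On the lattice $\LL=\{1/2,3/2,\ldots\}$ this kernel reads
\begin{equation}\label{oddsine}
S_\rho(x,y)=\frac{\sin(\pi\rho(x-y))}{\pi(x-y)}-\frac{\sin(\pi\rho(x+y))}{\pi(x+y)},\qquad 0\le\rho\le1 .
\end{equation}
His proof rests on the Riemann--Hilbert analysis of \cite{BKMM07}. It therefore needs an analytic potential and a regular equilibrium measure on the whole interval. Yet in the result, everything that happens far from the wall enters through the single number $\rho$.

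We determine how far this last feature extends. It turns out to require no regularity at all. If two ensembles \eqref{dopesym} have the same nodes and weights in $(0,M]$, and $a\le M/2$, then the laws $\Prob_a,\widetilde\Prob_a$ of their configurations in $(0,a]$ satisfy
\begin{equation}\label{main}
\dTV\big(\Prob_a,\widetilde\Prob_a\big)\le\big|\E n_a-\widetilde\E n_a\big|+Ca^2\sum_{\text{nodes }y>M}\frac1{y^2},
\end{equation}
where $n_a$ is the number of particles in $(0,a]$ and $C$ is an absolute constant. Three examples mark the limits of this principle and of its extension to unequal weights.
\begin{itemize}
\item The last term in \eqref{main} cannot be reduced by more than a constant factor (Theorem \ref{theo:lower}). For $N$ equally spaced nodes and $M=N/2$, the mean determines the law for all weights exactly on windows of $o(\sqrt N)$ nodes.
\item Convergence of $\sum y^{-2}$ is necessary as well as sufficient for the local limits of every weight to form a monotone one-parameter family (Theorem \ref{theo:limits}).
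\item On $\LL$, the distance to the family \eqref{oddsine} is still $O(1/N)$ for potentials of the form $V(0)+cx^2+O(x^\alpha)$ with $\alpha>2$. This is false for $\alpha\le2$, and we find the exact order for $1<\alpha\le 2$ (Theorems \ref{theo:rate} and \ref{theo:ratelower}).
\end{itemize}

The kernel \eqref{oddsine} belongs to the discrete Jacobi kernels of Borodin and Kuan \cite{BorKua10}. It was recently obtained for Christoffel transforms of the Krawtchouk weight in \cite{NNS26}. Trace norm estimates on growing windows for the classical compact groups are given in \cite{Cai25}. For a \emph{fixed} orthogonality measure, hard edge universality without analyticity goes back to Lubinsky \cite{Lub07}, and Eichinger, Luki\'c and Woracek \cite{ELW24} found necessary and sufficient conditions for regularly varying scaling limits.

The closest relatives of \eqref{main} are de Branges' ordering theorem \cite{deB68} and the uniqueness theorems for singular Krein strings derived from it by Kotani \cite{Kot07} and Eckhardt \cite{Eck14}. In particular, \cite{Eck14} treats arbitrary spectral measures on a set of eigenvalues with $\sum1/\lambda<\infty$, and the ordering statement in Theorem \ref{theo:limits} is a probabilistic counterpart of that result. These theorems are qualitative. The finite inequality \eqref{main}, its extension to unequal weights and the matching lower bounds are, to our knowledge, new. Their proofs do not use entire functions.

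\medskip
\noindent
\textbf{Outline of the paper:} Section \ref{sec:lattice} presents the application to equally spaced nodes, which includes the half-hexagon. Section \ref{sec:corr} collects what we need about correlation kernels. The general results are stated in Section \ref{sec:statements} and proved in Section \ref{sec:proofs}. Section \ref{sec:latticeproofs} contains the proofs for Section \ref{sec:lattice}.

\section{Equally spaced nodes and the half-hexagon}\label{sec:lattice}

For a matrix $B$ indexed by nodes, $B|_a$ denotes its restriction to the nodes in $(0,a]$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_1$ for the trace norm. The correlation kernel of \eqref{dopesym}, recalled in Section \ref{sec:corr}, is denoted by $K$.

\begin{definition}
Let $\alpha\ge1$, $A>0$ and $N\ge4$. A pair $(Y,w)$ belongs to ${\cal W}_N(\alpha,A)$ if $Y$ is a finite subset of $\LL$ containing $\LL\cap(0,N]$ and, for all nodes $y\le N$,
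\begin{equation}\label{class}
\log w(y)=c_0+cy^2+\varphi(y),\qquad |c|\le A/N,\qquad|\varphi(y)|\le AN(y/N)^\alpha ,
\end{equation}
with constants $c_0$ and $c$.
\end{definition}

An example is $w(y)=e^{-NV(y/N)}$ with $V(x)=V(0)+c'x^2+O(x^\alpha)$ on $[0,1]$. Here $V$ may be discontinuous at every $x>0$, and nothing is assumed for $x>1$. For $0<x\le1$ put
\[
r_\alpha(x)=\begin{cases}x^{\alpha-1},&1\le\alpha<2,\\ x\log(e/x),&\alpha=2,\\ x,&\alpha>2.\end{cases}
\]

\begin{theorem}\label{theo:rate}
Fix $\alpha>1$ and $A>0$. Let $(Y,w)\in{\cal W}_N(\alpha,A)$ and let $k$ be arbitrary.
\begin{enumerate}
\item For every $a\in[1,N/2]$ there is $\rho\in[0,1]$, depending on $a$ and the ensemble, with
\[
\big\|(K-S_\rho)|_a\big\|\le C_{\alpha,A}\;a\,r_\alpha(a/N).
\]
\item Take a sequence of such ensembles with $N\to\infty$. Suppose that $N^{-1}\E\sum_i\delta_{x_i/N}$ converges vaguely on $[0,\infty)$ to a measure which has a density near $0$, and that this density tends to $\rho_*$ at $0$. Then $K\to S_{\rho_*}$ entrywise.
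\end{enumerate}
\end{theorem}

For fixed $a$ and $\alpha\le2$ the bound in part 1 is attained, already by the one-point function at the first two nodes.

\begin{theorem}\label{theo:ratelower}
Fix $1\le\alpha\le2$ and $A>0$. There is $c_{\alpha,A}>0$ such that for every large integer $N$ some $(Y,w)\in{\cal W}_N(\alpha,A)$ with $2N$ nodes satisfies, for $k=N$,
\[
\min_{0\le\rho\le1}\ \max_{y\in\{1/2,\,3/2\}}\big|K(y,y)-S_\rho(y,y)\big|\ge c_{\alpha,A}\;r_\alpha(1/N).
\]
In particular, for $\alpha=1$ the kernel need not approach the family $S_\rho$ at all.
\end{theorem}

\noindent
\textbf{Remark.} After an even number $m$ of steps, the $k$ paths of a random tiling of the $(k,R)$-half-hexagon form an ensemble \eqref{dopesym} on an initial segment of $\LL$, with
\[
\frac1{w(y)}=\prod_{\pm}\left(\tfrac m2+k-\tfrac12\pm y\right)!\,\left(R-\tfrac m2+k-\tfrac12\pm y\right)!\,,
\]
see \cite[Proposition 2.1]{Sch11}. The function $\log w$ is even, and on $[0,k/2]$ its second and fourth derivatives are $O(k^{-1})$ and $O(k^{-3})$. Thus Theorem \ref{theo:rate} applies with $\alpha=4$, $N=k/2$ and an absolute $A$. The error is $O(a^2/k)$, uniformly in $R$ and $m$.

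\smallskip
\noindent
\textbf{Remark.} With $x=i+1/2$ and $y=j+1/2$, the second term of \eqref{oddsine} involves $i+j+1$. The expression $i+j$ in the kernel ${\cal S}^0_{ij}$ of \cite{Sch11} has to be read in this way.

\section{Correlation functions}\label{sec:corr}

We work in the real space $\ell_2(Y)$ and write $u\otimes v$ for the operator $f\mapsto\langle v,f\rangle u$. Let $J$ be multiplication by $y^2$, and let $K_n$ be the orthogonal projection onto
\[
H_n=\big\{\,y\sqrt{w(y)}\,p(y^2):\ p\text{ a polynomial of degree}<n\,\big\}.
\]
The correlation functions of $\DS(Y,w,k)$ are the principal minors of $K=K_k$. Moreover
\begin{equation}\label{forrester}
K_k(x,y)=\widehat K_{2k}(x,y)-\widehat K_{2k}(x,-y),
\end{equation}
where $\widehat w$ is the even extension of $w$ to $-Y\cup Y$ and $\widehat K_{2k}$ projects onto the functions $\sqrt{\widehat w}\,p$ with $\deg p<2k$. Both facts are in \cite[Section 3]{Sch11}, where they are attributed to Forrester.

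Put $d=|Y|$. Let $v_n=y\sqrt{w}\,p_n(y^2)$, $0\le n<d$, be the orthonormal basis with $\deg p_n=n$. In this basis $J$ is tridiagonal. Hence
\begin{equation}\label{CD}
[J,K_n]=b_n\,(v_n\otimes v_{n-1}-v_{n-1}\otimes v_n),\qquad b_n=\langle Jv_{n-1},v_n\rangle,
\end{equation}
with $v_{-1}=v_d=0$. As in \cite{ELW24} we interpolate linearly, setting $K_s=K_n+(s-n)\,v_n\otimes v_n$ for $n\le s\le n+1$. Our main object is the polygonal curve
\[
\Gamma_a(Y,w)=\{K_s|_a:\ 0\le s\le d\}.
\]
It runs from $0$ to $I$ and increases in the order of symmetric matrices. By $\dist$ we mean the Hausdorff distance between such curves in the trace norm.

\begin{lemma}\label{lem:derivative}
Let $K(\sigma)$ be the projection $K_n$ for the weight $e^{\sigma\varphi}w$, where $\varphi$ is a real function on $Y$. Then
\begin{equation}\label{velocity}
\dot K=\tfrac12\big((I-K)\varphi K+K\varphi(I-K)\big)=\tfrac12(\varphi K+K\varphi)-K\varphi K .
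\end{equation}
In particular $\|\dot K\|\le\|\varphi\|_\infty$ and $\|\ddot K\|\le3\|\varphi\|_\infty^2$.
\end{lemma}
\begin{proof}
Differentiating $(I-K(\sigma+h))e^{h\varphi/2}K(\sigma)=0$ at $h=0$ gives $\dot KK=\frac12(I-K)\varphi K$. Since $K^2=K$, we have $\dot K=\dot KK+K\dot K$.
\end{proof}

\begin{fact}[{\cite[Section 4]{BBL09}}, extending \cite{Lyo03}]\label{fact:domination}
If $0\le B\le B'\le I$ are symmetric matrices, then the determinantal measure $\Prob_B$ with kernel $B$ is stochastically dominated by $\Prob_{B'}$.
\end{fact}

We use it through the following standard consequence.

\begin{lemma}\label{lem:TV}
For symmetric $0\le B,B'\le I$ we have $\dTV(\Prob_B,\Prob_{B'})\le\|B-B'\|_1$.
\end{lemma}
\begin{proof}
If $B\le B'$, couple the two random sets so that the first is contained in the second. They differ with probability at most $\tr(B'-B)$. In general we may assume $0<B,B'<I$ by continuity. Split $B'-B=D_+-D_-$ into positive and negative parts. Pass from $B$ to $B'$ by alternately adding $D_+/m$ and subtracting $D_-/m$. For large $m$ all intermediate matrices lie between $0$ and $I$, and the total cost is $\tr D_++\tr D_-$.
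\end{proof}

\section{Statement of the general results}\label{sec:statements}

In this section and the next, $C$ denotes absolute constants. Recall that $\Prob_a$ is the law of the configuration in $(0,a]$ and $n_a$ is its size.

\begin{theorem}\label{theo:TV}
Let $M\ge2a>0$. Suppose that $Y\cap(0,M]=\widetilde Y\cap(0,M]$ and that $w=\widetilde w$ on this set. Then for all $k$ and $\widetilde k$ the ensembles $\DS(Y,w,k)$ and $\DS(\widetilde Y,\widetilde w,\widetilde k)$ satisfy
\[
\dTV\big(\Prob_a,\widetilde\Prob_a\big)\le\big|\E n_a-\widetilde\E n_a\big|+Ca^2\,T_M,\qquad T_M=\sum_{y\in Y\cup\widetilde Y,\ y>M}y^{-2}.
\]
\end{theorem}

\begin{theorem}\label{theo:lower}
Let $M\ge2a>0$, let $Y=\widetilde Y$ be any finite set of nodes, and let $y_-<y_+$ be two nodes in $(0,a]$. For every $\varepsilon>0$ there are $w,\widetilde w,k,\widetilde k$ as in Theorem \ref{theo:TV} with
\[
\big|\E n_a-\widetilde\E n_a\big|\le\varepsilon,\qquad
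\dTV\big(\Prob_a,\widetilde\Prob_a\big)\ge\tfrac12\tanh\big((y_+^2-y_-^2)\,T_M\big)-\varepsilon .
\]
\end{theorem}

When $y_+-y_-$ is of order $a$, the worst-case error is therefore of order $\min(1,a^2T_M)$.

Next fix an unbounded set $\YY=\{y_0<y_1<\ldots\}\subset(0,\infty)$ and a function $w:\YY\to(0,\infty)$. A \emph{wall limit} of $(\YY,w)$ is an entrywise limit of the kernels of ensembles $\DS(Y_N,w_N,k_N)$, where $Y_N\subset\YY$, each node lies in $Y_N$ for large $N$, and $w_N\to w$ pointwise. The numbers $k_N$ are unrestricted. Every such sequence of kernels has a convergent subsequence, because the entries are bounded by $1$.

\begin{theorem}\label{theo:limits}
\begin{enumerate}
\item Let $\sum_jy_j^{-2}<\infty$ and let $w$ be any positive function. For each $p\in[0,1]$ there is exactly one wall limit $K^{(p)}$ with $K^{(p)}(y_0,y_0)=p$. If $p\le q$, then $K^{(p)}\le K^{(q)}$.
\item Let $\sum_jy_j^{-2}=\infty$ and $\sum_jy_j^6w(y_j)<\infty$. Then there are two incomparable wall limits, and there are two wall limits of different finite rank with the same entry at $(y_0,y_0)$.
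\end{enumerate}
\end{theorem}

All our upper bounds come from a comparison of the curves $\Gamma_a$, in which the weights may also differ inside $(0,M]$.

\begin{theorem}\label{theo:curves}
Let $M\ge2a>0$ and $Y\cap(0,M]=\widetilde Y\cap(0,M]$. Suppose that on this set $\widetilde w=w\exp(c_0+cy^2+\varphi(y))$, where $\varphi$ vanishes on $(0,2a]$. Let $\omega_i$ be the maximum of $|\varphi|$ over the nodes $y\le M$ in $(2^ia,2^{i+1}a]$, or $0$ if there are none, and put
\[
\delta=a^2|c|+\sum_{i\ge1}4^{-i}\omega_i+a^2T_M .
\]
Then $\dist\big(\Gamma_a(Y,w),\Gamma_a(\widetilde Y,\widetilde w)\big)\le C\delta$. For arbitrary particle numbers the two kernels satisfy
\begin{equation}\label{tracebound}
\big\|K|_a-\widetilde K|_a\big\|_1\le\big|\tr (K|_a)-\tr(\widetilde K|_a)\big|+C\delta .
\end{equation}
\end{theorem}

\noindent
\textbf{Remark.} The window has to be at the wall. Take $m$ particles on the $2m$ half-integers closest to a large integer $X$, with constant weight. Directly to the right, add $\lfloor X/2\rfloor$ consecutive nodes $z$ and as many particles, with weights so large that this block is full with probability $1-o(1)$. A step $x\to x+1$ of one of the $m$ particles multiplies the probability by $\prod_z\big(\frac{z-x-1}{z-x}\big)^2$, up to a factor bounded above and below in terms of $m$. The product telescopes and tends to $0$ as $X\to\infty$, so the particles fill the left $m$ nodes. With the block on the left, the product tends to $\infty$ and they fill the right $m$ nodes. In any window centred at $X$ within the $2m$ nodes, the two limiting laws have equal means and are mutually singular, however large $m$ is.

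\section{Proofs of the general results}\label{sec:proofs}

A change of the weight far from the wall can move a kernel $K_n|_a$ a long way. We show that it moves almost exactly along the curve $\Gamma_a$.

Throughout, $W=Y\cap(0,a]$ is assumed non-empty and $\tau=a^2$. Let $e\in\ell_2(W)$ and let $\Pi$ be the projection onto the span of $e$. For symmetric $D$ on $\ell_2(W)$ we have $\Pi D\Pi=\lambda\,e\otimes e$ for some real $\lambda$. Since $D-\Pi D\Pi=D(I-\Pi)+(I-\Pi)D\Pi$,
\begin{equation}\label{rankone}
\|D-\lambda\,e\otimes e\|_1\le2\,\|D(I-\Pi)\|_1 .
\end{equation}

\subsection{Removing a distant node}

The next proof uses the splitting into even and odd polynomials which underlies \eqref{forrester}, but in the variable $\sqrt{1-y^2/z^2}$.

\begin{lemma}\label{lem:remove}
Let $z\ge\max Y$ and $z\ge2a$. Put $Y'=Y\setminus\{z\}$ and $w'(y)=(1-y^2/z^2)\,w(y)$. Then $\dist\big(\Gamma_a(Y,w),\Gamma_a(Y',w')\big)\le Ca^2/z^2$.
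\end{lemma}
\begin{proof}
Put $\eta=a^2/z^2\le1/4$ and $U=(I-J/z^2)^{1/2}$, so that $0\le U\le I$. For $n\ge0$ let $P_{2n}$ and $P_{2n+1}$ be the projections onto $H_n$ and $UH_n$, and let $B_i=P_i|_a$. The two curves have the vertices $B_0,B_2,\ldots$ and $B_1,B_3,\ldots$, and $B_0=B_1=0$. We claim that $B_{i+1}$ is within $C\eta$ of the segment $[B_i,B_{i+2}]$ for every $i\ge0$.

Write $P_{i+2}-P_i=v\otimes v$, where $v$ may be zero, and let $e=v|_W$. For every $j$ the operator $U$ maps the range of $P_j$ into that of $P_{j+1}$. This gives $P_{i+1}UP_i=UP_i$ and, by taking adjoints, $P_{i+1}U(I-P_{i+2})=0$. Hence
\[
P_{i+1}U-UP_i=(P_{i+1}Uv)\otimes v .
\]
We restrict this identity to $W$, which is possible because $U$ is diagonal, and multiply by $I-\Pi$ on the right. For $D=B_{i+1}-B_i$ we obtain
\[
D(I-\Pi)=U^{-1}[U,B_{i+1}](I-\Pi),
\]
where $\|U^{-1}\|\le2$ on $\ell_2(W)$. By \eqref{CD}, for $w$ or $w'$, the commutator $[J,B_{i+1}]$ has rank at most $2$. Its norm is at most $2\tau$. Therefore $\|[J^m,B_{i+1}]\|_1\le4m\tau^m$, and the power series of the square root yields $\|[U,B_{i+1}]\|_1\le C\eta$. Now \eqref{rankone} gives $\|D-\lambda\,e\otimes e\|_1\le C\eta$, with $\lambda\,e\otimes e=\Pi D\Pi$.

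It remains to locate $\lambda$. We have $UP_jU=P_{j+1}(UP_jU)P_{j+1}\le P_{j+1}$, and $\|I-U\|\le\eta$ on $\ell_2(W)$. Thus $B_j\le B_{j+1}+2\eta I$. For $j=i$ and $j=i+1$ this says that
\[
-2\eta I\le D\le e\otimes e+2\eta I .
\]
So replacing $\lambda$ by the nearest point of $[0,1]$ changes $\lambda\,e\otimes e$ by at most $2\eta$. The claim follows.

For $i\ge1$ choose $R_i\in[B_{i-1},B_{i+1}]$ within $C\eta$ of $B_i$, and put $R_0=0$. An edge $[B_i,B_{i+2}]$ of either curve is the union of $[B_i,R_{i+1}]$ and $[R_{i+1},B_{i+2}]$. These segments are within $C\eta$ of $[R_i,B_{i+1}]$ and $[B_{i+1},R_{i+2}]$, which lie on the other curve.
\end{proof}

\subsection{Changing the weight}

\begin{lemma}\label{lem:tail}
Let $0\le n<d$, let $K$ be $K_n$ or $K_{n+1}$, and let $\Pi$ project onto the span of $v_n|_W$. For $r\ge4\tau$ let $Q$ be multiplication by the indicator of $\{y^2\ge r\}$, and let $X$ be the operator $QK$ with domain $\ell_2(W)$. Then
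\[
\|X\|\cdot\|X(I-\Pi)\|_1\le22\,\tau/r .
\]
\end{lemma}
\begin{proof}
If $h\perp v_n$, then $Kh=K_nh$ and $h=K_nh+(I-K_{n+1})h$. As $K_nJ(I-K_{n+1})=0$ and $J\ge0$, it follows that $\langle Kh,JKh\rangle\le\langle h,Jh\rangle$. Consequently
\begin{equation}\label{energy}
\|QKh\|\le r^{-1/2}\|J^{1/2}h\|\qquad\text{for all }h\in\ell_2(Y),\ h\perp v_n .
\end{equation}
Let $f,g\in\ell_2(W)$ be unit vectors with $f\perp v_n$. Put
\[
G=(J+r)^{-1},\qquad\nu=\|Gv_n\|,\qquad\kappa=b_n\langle f,v_{n-1}\rangle,\qquad\gamma=\langle g,v_n\rangle,\qquad\beta=\frac{|\gamma|}{r\nu}.
\]
By \eqref{CD} we have $[J,K_n]f=\kappa v_n$. Pairing with $g$ gives $|\kappa\gamma|\le2\tau$. Also $|\gamma|=|\langle(J+r)g,Gv_n\rangle|\le2r\nu$, so $\beta\le2$.

Every vector $u$ satisfies $\|Qu\|\le2\|GJu\|$, and $GJK_nf=GK_nJf+\kappa Gv_n$. Together with \eqref{energy} this yields
\begin{equation}\label{boundf}
\|Xf\|\le\min\Big(\sqrt{\tau/r},\ 2\tau/r+2|\kappa|\nu\Big).
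\end{equation}
To estimate $Xg$, take $u=\gamma\nu^{-2}G^2v_n$. Then $g-u\perp v_n$ and $\|u\|\le\beta$. Moreover $\|J^{1/2}u\|\le\beta\sqrt r$, because $\|J^{1/2}G\|\le r^{-1/2}$. Applying \eqref{energy} to $g-u$, we get
\[
\|Xg\|\le\sqrt{\tau/r}+2\beta .
\]
Multiply the first term here by the first bound in \eqref{boundf}, and the second term by the second bound. The result is
\[
\|Xf\|\,\|Xg\|\le\frac\tau r+\frac{4\beta\tau}r+\frac{4|\kappa\gamma|}r\le\frac{17\tau}r .
\]
Thus $\|X\|\cdot\|X(I-\Pi)\|\le17\tau/r$.

To pass to the trace norm, write $X=J^{-1}XJ+R$ with $R=J^{-1}Q[J,K]$ on $\ell_2(W)$. In either norm, the first summand is at most $\tau/r\le1/4$ times the norm of $X$. By \eqref{CD}, $R$ has rank at most $2$ and $R(I-\Pi)$ has rank at most $1$. Since $\|R\|\le5/4$, we find $\|X\|_1\le\|X\|_1/4+5/2$, whence $\|X\|_1\le4$. Then
\[
\|X(I-\Pi)\|_1\le4\tau/r+\|R(I-\Pi)\|\le5\tau/r+\|X(I-\Pi)\| .
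\]
Multiplication by $\|X\|\le1$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:change}
The bound on the Hausdorff distance in Theorem \ref{theo:curves} holds if $Y=\widetilde Y\subset(0,M]$.
\end{lemma}
\begin{proof}
The constant $c_0$ has no effect. Let $K_s(\sigma)$ belong to the weight $w\exp(\sigma(cy^2+\varphi))$, $0\le\sigma\le1$. At a fixed $\sigma$ put $V_s=\dot K_s|_a$ and $e_n=v_n|_W$. We first show that, with $\varepsilon=C\delta$,
\begin{equation}\label{tangent}
\min_{\lambda\in\mathbb R}\|V_s-\lambda\,e_n\otimes e_n\|_1\le\varepsilon\qquad\text{for }n\le s\le n+1 .
\end{equation}
By convexity we may take $s\in\{n,n+1\}$. By \eqref{rankone} it suffices to bound $\|V_s(I-\Pi)\|_1$, where $\Pi$ belongs to $e_n$. Formula \eqref{velocity} is linear in the perturbation, so its parts can be treated separately.

On vectors orthogonal to $v_n$, the velocity caused by $cy^2$ acts as $\frac c2[J,K_n]$ if $s=n$ and as $-\frac c2[J,K_{n+1}]$ if $s=n+1$. Its contribution to $V_s(I-\Pi)$ therefore has rank at most $1$ and norm at most $|c|\tau$. Let $\varphi_i$ be the part of $\varphi$ supported in $(2^ia,2^{i+1}a]$. It vanishes on $W$, so it contributes $-X^*\varphi_iX$ to $V_s$, with $X$ as in Lemma \ref{lem:tail} for $r=4^i\tau$. That lemma gives $\|X^*\varphi_iX(I-\Pi)\|_1\le22\cdot4^{-i}\omega_i$. Summing over $i$ proves \eqref{tangent}.

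Fix $Z\in\Gamma_a(Y,w)$ and put $F(\sigma)=\min_s\|Z-K_s(\sigma)|_a\|_1$. This function is continuous and $F(0)=0$. We claim that
\[
F(\sigma+h)\le F(\sigma)+3\varepsilon h+o(h)\qquad\text{as }h\downarrow0 .
\]
Let $s$ attain the minimum at $\sigma$. It is enough to find $s'$ such that $K_{s'}(\sigma+h)|_a$ is within $3\varepsilon h+o(h)$ of $K_s(\sigma)|_a$.

If $s$ is not an integer, take $s'=s-\lambda h$ with $\lambda$ from \eqref{tangent}. If $s\in\{0,d\}$, then $V_s=0$ and $s'=s$ works. If $s=n$ is any other integer, then $V_s$ is within $\varepsilon$ of both $\lambda\,e_n\otimes e_n$ and $\lambda'e_{n-1}\otimes e_{n-1}$ for some $\lambda,\lambda'$. For $\lambda\le0$ take $s'=s-\lambda h$, and for $\lambda'\ge0$ take $s'=s-\lambda'h$. In the remaining case $\lambda>0>\lambda'$ we have
\[
\|\lambda\,e_n\otimes e_n\|_1\le\|\lambda\,e_n\otimes e_n-\lambda'e_{n-1}\otimes e_{n-1}\|_1\le2\varepsilon .
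\]
Then $\|V_s\|_1\le3\varepsilon$, and $s'=s$ works.

The claim implies $F(1)\le3\varepsilon$. Exchanging $w$ and $\widetilde w$ completes the proof.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorems \ref{theo:curves} and \ref{theo:TV}]
Let $z$ run through the nodes of $Y\cup\widetilde Y$ above $M$ in decreasing order. For each $z$ apply Lemma \ref{lem:remove} to both ensembles. This moves each curve by at most $Ca^2T_M$ in total. At the end both node sets equal $Y\cap(0,M]$, and both weights have been multiplied by the same function $\prod_z(1-y^2/z^2)$. Their ratio is unchanged, so Lemma \ref{lem:change} gives the bound on the Hausdorff distance.

In particular $\widetilde K|_a$ is within $C\delta$ of some $K_s|_a$. The matrix $K_s|_a-K|_a$ is semidefinite, so its trace norm is the modulus of its trace. This proves \eqref{tracebound}. Theorem \ref{theo:TV} follows from Lemma \ref{lem:TV}, since $\Prob_a$ has the kernel $K|_a$ and $\E n_a=\tr(K|_a)$.
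\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:lower}]
Let $F=Y\cap(M,\infty)$ and $t>0$. Choose $y^2w(y)=1$ at $y_\pm$ and $w=t$ at all other nodes, and take $k=1$. Let $\widetilde w=w$ on $(0,M]$ and $\widetilde w=1/t$ on $F$, and take $\widetilde k=|F|+1$.

Let $t\to0$. The particle of the first ensemble becomes uniform on $\{y_-,y_+\}$. In the second ensemble $F$ becomes full, and the remaining particle sits at $y_+$ or $y_-$ with odds $\theta:1$, where
\[
\theta=\prod_{z\in F}\left(\frac{z^2-y_+^2}{z^2-y_-^2}\right)^2\le\exp\big(-2(y_+^2-y_-^2)T_M\big).
\]
Both means tend to $1$. The total variation distance tends to $\frac12\cdot\frac{1-\theta}{1+\theta}$, which gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:limits}, part 1]
\emph{Existence.} Put $N$ particles on the first $2N$ nodes, with weight $w$ on the first $N$ nodes and $\lambda w$ on the others. The occupation probability of $y_0$ is continuous in $\lambda$. It tends to $1$ as $\lambda\to0$ and to $0$ as $\lambda\to\infty$. Choose $\lambda=\lambda_N$ so that it tends to $p$, and pass to a convergent subsequence.

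\emph{Order.} Let $K$ and $\widetilde K$ be wall limits, obtained from $(Y_N,w_N)$ and $(\widetilde Y_N,\widetilde w_N)$. Fix $a$ and $M\ge2a$. By Lemma \ref{lem:derivative}, replacing $\widetilde w_N$ by $w_N$ on $(0,M]$ moves $\Gamma_a(\widetilde Y_N,\widetilde w_N)$ by $o(1)$. By Theorem \ref{theo:curves}, the two curves are then at distance at most $Ca^2\sum_{y_j>M}y_j^{-2}$. Since $M$ is arbitrary, the distance of the original curves tends to $0$. Hence $K|_a$ and $\widetilde K|_a$ are limits of points on the \emph{same} curves $\Gamma_a(Y_N,w_N)$, and so they are comparable. One of the two inequalities holds for arbitrarily large $a$. Thus $K\le\widetilde K$ or $\widetilde K\le K$.

\emph{Uniqueness.} Suppose that $K(y_0,y_0)=\widetilde K(y_0,y_0)=p$. As $K$ and $\widetilde K$ are comparable, it suffices to show that their diagonals agree. Fix $j\ge1$. We work with $(Y_N,w_N)$ for large $N$, and $C_j$ denotes constants independent of $N$ and $n$.

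Assume first that $p<1$. The zeros $\zeta_0<\ldots<\zeta_{n-1}$ of $p_n$ are the eigenvalues of the compression of $J$ to $H_n$. By the min-max principle, $\zeta_i\ge y_i^2$. A unit vector $f\in H_n$ has $f(y_0)^2\le K_n(y_0,y_0)$, and therefore
\[
\zeta_0-y_0^2\ge(y_1^2-y_0^2)\big(1-K_n(y_0,y_0)\big).
\]
In the product $|p_n(y_j^2)/p_n(y_0^2)|=\prod_i|\zeta_i-y_j^2|/(\zeta_i-y_0^2)$, the factors with $i\ge j$ are at most $1$. Those with $1\le i<j$ are at most $C_j$, and the one with $i=0$ is at most $C_j/(1-K_n(y_0,y_0))$. Hence
\[
\big(1-K_n(y_0,y_0)\big)^2\,v_n(y_j)^2\le C_j\,v_n(y_0)^2 .
\]
Summing along the curve, we get for $s\le s'$
\[
\big(1-K_{s'}(y_0,y_0)\big)^2\,(K_{s'}-K_s)(y_j,y_j)\le C_j\,(K_{s'}-K_s)(y_0,y_0).
\]
Apply this to the two points of $\Gamma_a(Y_N,w_N)$ found above, with $a\ge y_j$, and let $N\to\infty$. The right side tends to $0$, so $K(y_j,y_j)=\widetilde K(y_j,y_j)$.

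Now let $p=1$. Moving a particle from $y_0$ to an empty node $y_j$ multiplies \eqref{dopesym} by at least
\[
\frac{y_j^2w_N(y_j)}{y_0^2w_N(y_0)}\prod_{i\ne0,j}\min\bigg(1,\Big(\frac{y_i^2-y_j^2}{y_i^2-y_0^2}\Big)^2\bigg).
\]
The infinite product is positive, because $\sum y_i^{-2}<\infty$. Thus $\Prob(y_j\text{ empty})\le C_j\Prob(y_0\text{ empty})\to0$, and $K(y_j,y_j)=1$. The same argument applies to $\widetilde K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:limits}, part 2]
Let $\gamma\ge0$. Since the series diverges and its terms tend to $0$, there are finite sets $F_N\subset\YY\cap(y_N,\infty)$ with $\sum_{z\in F_N}z^{-2}\to\gamma$. Take $Y_N=\{y_0,\ldots,y_N\}\cup F_N$ and $k_N=|F_N|+1$, with the weight $w$ on $\{y_0,\ldots,y_N\}$. As the weights on $F_N$ tend to infinity, $H_{k_N}$ converges to the span of $\ell_2(F_N)$ and the vector
\[
y\sqrt{w(y)}\prod_{z\in F_N}(1-y^2/z^2).
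\]
Choose these weights large enough and let $N\to\infty$. By dominated convergence, the rank one projection $\Pi_\gamma$ onto $y\sqrt{w(y)}\,e^{-\gamma y^2}$ is a wall limit. For different $\gamma$ these projections are distinct, hence incomparable.

Taking $k_N=2$ on $\{y_0,\ldots,y_N\}$ shows that the rank two projection $\Pi'$ onto the span of $y\sqrt w$ and $y^3\sqrt w$ is also a wall limit. It satisfies $\Pi_0(y_0,y_0)\le\Pi'(y_0,y_0)<1$. The entry $\Pi_\gamma(y_0,y_0)$ is continuous in $\gamma$ and tends to $1$ as $\gamma\to\infty$. So it equals $\Pi'(y_0,y_0)$ for some $\gamma$.
\end{proof}

\section{Proofs of the statements on equally spaced nodes}\label{sec:latticeproofs}

Constants may now depend on $\alpha$ and $A$. The entries of $S_\rho$ are $2$-Lipschitz in $\rho$, with $S_0=0$ and $S_1=I$. The entry $S_\rho(\frac12,\frac12)=\rho-\sin(\pi\rho)/\pi$ is strictly increasing in $\rho$.

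\subsection{A reference ensemble}

We need the classical sine limit of the Krawtchouk ensemble. For completeness we include the short argument of Borodin and Olshanski \cite{BorOls07}.

\begin{lemma}\label{lem:reference}
Let $\rho\in[0,1]$ and $M>0$. Then $S_\rho$ is an entrywise limit of kernels of ensembles \eqref{dopesym} with $\LL\cap(0,M]\subset Y\subset\LL$ and $w=1$ on $(0,M]$.
\end{lemma}
\begin{proof}
For a large half-integer $l$ let $\widehat w(y)=\binom{2l}{l+y}$ on $\{-l,\ldots,l\}$. The operator
\[
p(y)\mapsto\frac{(l-y)\,p(y+1)+(l+y)\,p(y-1)}{2l}
\]
is symmetric for this weight and maps $y^m$ to $(1-m/l)y^m$ plus lower terms. Conjugation by $\sqrt{\widehat w}$ turns it into a Jacobi matrix with zero diagonal, and $\widehat K_{2k}$ is its spectral projection for $(1-2k/l,\infty)$. Extended by zero, these matrices converge strongly as $l\to\infty$ to the convolution operator with symbol $\cos\theta$, which has no eigenvalues. If $1-2k/l\to\cos(\pi\rho)$, the spectral projections therefore converge. Thus $\widehat K_{2k}(x,y)\to\sin(\pi\rho(x-y))/(\pi(x-y))$, and \eqref{forrester} gives $K_k\to S_\rho$.

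Finally, $\widehat w(y)/\widehat w(1/2)\to1$ for each $y$. By Lemma \ref{lem:derivative}, resetting this normalised weight to $1$ on $(0,M]$ does not affect the limit.
\end{proof}

\subsection{Proof of Theorem \ref{theo:rate}}

Put $\varepsilon(a)=a\,r_\alpha(a/N)$. Let $K^\flat$ be the kernel obtained when $\varphi$ in \eqref{class} is replaced by $0$ on $(0,2a]$. This changes $\log w$ by at most $AN(2a/N)^\alpha\le C\varepsilon(a)$. By Lemma \ref{lem:derivative}, $\|K-K^\flat\|\le C\varepsilon(a)$.

Choose $\rho$ with $\tr(S_\rho|_a)=\tr(K^\flat|_a)$. Apply \eqref{tracebound} with $M=N$ to $K^\flat$ and the ensembles of Lemma \ref{lem:reference}, and pass to the limit. This gives
\begin{equation}\label{flatbound}
\big\|(K^\flat-S_\rho)|_a\big\|_1\le C\bigg(\frac{a^2}N+N^{1-\alpha}a^\alpha\sum_{i\ge1,\ 2^ia<N}2^{(\alpha-2)i}\bigg)\le C\varepsilon(a),
\end{equation}
and part 1 follows.

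For part 2, fix a smooth non-increasing function $\chi$ on $[0,\infty)$ which equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. Put $\chi_b(y)=\chi(y/b)$, and define the mean density at scale $b$ by
\[
m(b)=\frac{\tr(\chi_bK)}{b\int_0^1\chi}.
\]
The partial sums of $\sum_{y\in\LL}\sin(2\pi\rho y)/y$ are bounded uniformly in $\rho$. Summation by parts therefore yields
\begin{equation}\label{sinetrace}
\tr(\chi_bS_\rho)=\rho\,b\int_0^1\chi+O(1).
\end{equation}

Next we show that $\|[K,\chi_b]\|_1\le C$ for all nodes, weights and $b>0$. We have $\chi_b=g(R)$, where $R=b^2(J+b^2)^{-1}$ and $g$ is a fixed smooth function of compact support. By \eqref{CD}, $[K,R]$ has rank at most $2$, so $\|[K,R]\|_1\le4$. Hence $\|[K,e^{i\xi R}]\|_1\le4|\xi|$, and Fourier inversion of $g$ gives the bound. By \eqref{velocity}, $\tr(\chi_b\dot K)=\tr(\varphi\,[K,\chi_b](I-K))$ for any perturbation $\varphi$. It follows that $|\tr(\chi_b(K-K^\flat))|\le C\varepsilon(a)$.

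For $1\le b\le N/4$, take $a=2b$ and combine the last estimate with \eqref{flatbound} and \eqref{sinetrace}. Both $m(b)$ and $m(2b)$ are then close to the same $\rho$, and
\begin{equation}\label{dyadic}
|m(2b)-m(b)|\le C\big(1/b+r_\alpha(b/N)\big).
\end{equation}

By part 1, any subsequential limit of the kernels agrees on each window with some $S_\rho$. This $\rho$ is fixed by the first diagonal entry, so it is the same for all windows. Work along such a subsequence, and fix $\theta\in(0,1/4)$ and $b_0\ge1$. Halve $\theta N$ repeatedly until it becomes a number $b\in[b_0,2b_0)$. Summing \eqref{dyadic} gives $|m(\theta N)-m(b)|\le C(1/b_0+r_\alpha(\theta))$. Entrywise convergence and \eqref{sinetrace} give $m(b)=\rho+O(1/b_0)+o(1)$. Letting $N\to\infty$ and then $b_0\to\infty$, we obtain
\[
\Big|\lim_{N\to\infty}m(\theta N)-\rho\Big|\le C\,r_\alpha(\theta).
\]
By hypothesis this limit exists and tends to $\rho_*$ as $\theta\to0$. Hence $\rho=\rho_*$. \qed

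\subsection{Proof of Theorem \ref{theo:ratelower}}

We label the node $j+1/2$ by $j$ and write $S=S_{1/2}$. The entry $(S_\rho)_{00}$ is strictly increasing and has derivative $1$ at $\rho=1/2$. Hence
\begin{equation}\label{rhobound}
|\rho-1/2|\le C\,|(S_\rho)_{00}-S_{00}|\qquad\text{for all }\rho\in[0,1].
\end{equation}
Consider the functional $\Lambda(B)=B_{11}-B_{00}$. The derivative of $\Lambda(S_\rho)$ is $\cos(\pi\rho)-\cos(3\pi\rho)$, which vanishes at $\rho=1/2$. Thus
\begin{equation}\label{stationary}
\Lambda(S_\rho)=\Lambda(S)+O\big((\rho-1/2)^2\big).
\end{equation}
We construct a perturbation of the weight which changes $\Lambda$ to first order.

Put $N$ particles on the first $2N$ nodes, with weight $1$ on the first $N$ nodes and $\lambda$ on the others. As in the existence part of Theorem \ref{theo:limits}, we can choose $\lambda$ so that the kernel $K^0$ has $K^0_{00}=S_{00}$. This weight belongs to ${\cal W}_N(3,1)$. Theorem \ref{theo:rate} with $a=j+1$, together with \eqref{rhobound}, gives
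\begin{equation}\label{base}
K^0_{ij}=S_{ij}+O(j^2/N)\qquad\text{for }i\in\{0,1\},\ 1\le j\le N^{1/5}.
\end{equation}

Now multiply the weight by $e^\varphi$, where $\varphi$ is chosen as follows.
\begin{itemize}
\item If $\alpha<2$, let $\varphi_3=\eta N^{1-\alpha}$ with a small constant $0<\eta\le\min(A,1)$.
\item If $\alpha=2$, let $\varphi_j=Aj^2/N$ for all odd $j$ with $3\le j\le N^{1/5}$.
\end{itemize}
All other values of $\varphi$ are zero. The new weight belongs to ${\cal W}_N(\alpha,A)$. Call its kernel $K$ and put $h=\|\varphi\|_\infty$.

For odd $j\ge3$, formula \eqref{oddsine} gives $|S_{0j}|=1/(\pi j)$ and $|S_{1j}|=1/(\pi(j+2))$. In both cases $\sum_j\varphi_jj^2/N=O(1/N)$. So Lemma \ref{lem:derivative} and \eqref{base} yield
\begin{equation}\label{firstorder}
\begin{split}
\Lambda(K)&=\Lambda(K^0)+\sum_j\varphi_j\big((K^0_{0j})^2-(K^0_{1j})^2\big)+O(h^2)\\
&=\Lambda(S)+\Delta+O(h^2+1/N),
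\end{split}
\end{equation}
where
\[
\Delta=\frac1{\pi^2}\sum_{j\ge3}\varphi_j\left(\frac1{j^2}-\frac1{(j+2)^2}\right)\le h .
\]

Let $\rho\in[0,1]$ and $E=\max_{i=0,1}|K_{ii}-(S_\rho)_{ii}|$. Suppose that $E\le h$. Since $|K_{00}-S_{00}|\le h$ by Lemma \ref{lem:derivative}, inequality \eqref{rhobound} gives $|\rho-1/2|\le Ch$. Then \eqref{stationary} and \eqref{firstorder} imply
\[
2E\ge\Lambda(K)-\Lambda(S_\rho)\ge\Delta-C(h^2+1/N).
\]
If $E>h$, the resulting lower bound on $2E$ holds as well, because $h\ge\Delta$.

For $\alpha<2$, $\Delta$ is a fixed positive multiple of $h=\eta N^{1-\alpha}$, while $h^2\le\eta h$ and $1/N=o(h)$. For $\alpha=2$, $\Delta$ is of order $N^{-1}\sum_{j\le N^{1/5}}j^{-1}$, that is, of order $N^{-1}\log N$, while $h^2=O(N^{-6/5})$. In both cases $E\ge\Delta/4$ for small $\eta$ and large $N$. \qed

\section{Conclusion}

Near the wall, the distant part of an ensemble \eqref{dopesym} acts through a single parameter, up to an error whose worst-case order is given by Theorems \ref{theo:TV} and \ref{theo:lower}. On equally spaced nodes, the analyticity assumptions behind the odd sine limit of \cite{Sch11} can be replaced by a bound on the potential at the wall, and for $1<\alpha\le2$ the resulting rates are optimal.

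Two questions about the rates remain. We do not know whether $1/N$ is the worst-case order for $\alpha>2$. Also, the parameter $\rho$ in the first part of Theorem \ref{theo:rate} is fitted to the finite ensemble, and the second part identifies its limit without a rate. A rate would need quantitative information on the macroscopic limit, which our assumptions do not provide.

\end{document}
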